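# The cost of data reuse in conformal classification with noisy labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Split conformal prediction can correct for a known label contamination process. This paper shows that the correction cannot in general be combined with the guarantees of the jackknife+ or of full conformal prediction. We study label-conditional coverage under known, invertible, class-dependent noise. A procedure is called *tight* if it approaches the oracle level-$\alpha$ prediction set whenever the scores do not depend on the training data. Let $\omega$ be the contamination odds of the target class, and suppose $\alpha+\omega\le 1/4$. Over all distributions and symmetric learners, the smallest asymptotic worst-case miscoverage of a tight rule based on jackknife+ comparisons is exactly $2(\alpha+\omega)$. For arbitrary tight procedures whose refits add or remove one observation, it is $(1-o(1))(\alpha+\omega)$ as $\alpha+\omega\to0$. Tightness and coverage $1-\alpha$ remain incompatible as long as each refit alters fewer than $1-\alpha+\omega/(2\alpha)$ observations. Under weak uniform noise, this threshold is sharp up to rounding and a factor of about two. Finally, we prove a finite-sample guarantee for a noise-corrected cross-validation+, together with a lower bound for general fold-based procedures.

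## 1 Introduction

### 1.1 Background and motivation

Conformal prediction does not ordinarily require a separate calibration sample. For every symmetric learner, full conformal prediction [1] has miscoverage at most $\alpha$, and the jackknife+ [2] has miscoverage at most $2\alpha$. Both use essentially all observations for training and for calibration.

Sesia, Wang and Tong [3] showed how to calibrate a classifier when the labels are randomly contaminated. They invert the contamination matrix to estimate the score distribution of each true class. Their sets have coverage at least $1-\alpha$ for every classifier, and under regularity conditions their coverage converges to $1-\alpha$. The method relies on sample splitting, and Section 5 of [3] proposes extending it to full conformal prediction and cross-validation+ (CV+). We study how far such an extension can go.

### 1.2 Preview of the results and paper outline

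Fix a target label $k$. Two numbers defined in Section 2 describe the noise. In the usual case, $\omega$ is the odds that an observation labeled $k$ is mislabeled. The number $\xi\ge\omega$ is the total negative weight used to invert the noise. The two nearly coincide under weak uniform noise.

We ask only that a procedure adapt to the noise in the easiest situation, where the learner ignores the data. There it should converge to the oracle, uniformly over problems with the same score distributions. The table gives the smallest asymptotic worst-case miscoverage compatible with this requirement, for $\alpha+\omega\le1/4$.

| Access to the learner | Clean labels | Noisy labels |
|---|---|---|
| Jackknife+ comparisons | at most $2\alpha$ | exactly $2(\alpha+\omega)$ |
| Any refits altering one point | $\alpha$ | $(\alpha+\omega)\{1-O(\sqrt{\alpha+\omega})\}$ |
| Any refits altering $m$ points | $\alpha$ | between $e^{-1}\{\alpha+\omega/(2m+1)\}$ and $\max\{\alpha,(\alpha+\xi)/m\}$ |

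These losses do not vanish as the sample grows. For example, take ten balanced classes, uniform noise of strength $0.1$, and $\alpha=1\%$. Every tight jackknife+ rule has asymptotic worst-case miscoverage above $21\%$, although the label-conditional jackknife+ that ignores the noise guarantees $2.2\%$. No tight procedure is valid if its refits alter at most five points, while eleven points suffice.

Inspecting the refits does not reveal the problem. The last two lower bounds come from a penalized empirical risk minimizer, on an event where all permitted refits return exactly the same model.

Section 2 sets up the problem, and Section 3 states these results. Section 4 shows that CV+ with moderately large folds does accommodate label noise, and bounds the fold size that is needed. Section 5 lists open questions. All proofs are in Section A1.

### 1.3 Related work

Einbinder et al. [4] studied when standard conformal prediction remains conservative under label noise. The correction of [3] has been sharpened or extended by Clarkson et al. [5], Penso et al. [6] and Bortolotti et al. [7]. These works calibrate on held-out data. We know of no earlier lower bound for noise-adaptive methods that reuse their training data.

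Barber et al. [8] bounded the miscoverage of standard methods under contamination by a multiple of $\alpha$. This suggests simply lowering the nominal level. Appendix A4 of [3] shows that this benchmark is wasteful when data are held out. Corollary 2 below gives a sense in which it is nearly optimal when refits alter only one point.

Inverting the noise produces a non-monotone loss. Conformal risk control can fail for such losses [9], and guarantees are available under stability [10] or for finite parameter grids [11]. Limits of leave-one-out estimates and of black-box stability tests appear in [12, 13]. Our bounds concern all procedures with a given access to the learner, including those that check stability on the observed sample.

Several tools are borrowed:

- The parity device and tournament argument behind Theorem 1 come from [2]; see also [14]. We add a second parity that makes the comparisons imitate label noise.
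- Our empirical risk minimizer runs the exponential mechanism [15] with shared randomness, as in work on replicability [16]. Its agreement probability is computed as in [17].
- Theorem 4 extends the convexity argument for averaging p-values [18].

## 2 Preliminaries

### 2.1 Problem statement

Let $(X_i,Y_i,\tilde Y_i)$, $i\in[n+1]$, be i.i.d., with features in $\mathbb R^d$ and labels in $[K]$. We observe $\mathcal D=\{(X_i,\tilde Y_i)\}_{i\le n}$ and $X_{n+1}$. As in [3], assume that $\tilde Y$ is independent of $X$ given $Y$.

The joint law of $(Y,\tilde Y)$ is fixed and known, with positive marginal probabilities $\rho_j$ and $\tilde\rho_l$. The matrix $M_{lj}=\mathbb P[Y=j\mid\tilde Y=l]$ has an inverse $V$. The laws $P_j$ of $X\mid Y=j$ are unknown. The laws $\tilde P_l$ of $X\mid \tilde Y=l$ satisfy
$$\tilde P_l=\sum_jM_{lj}P_j,\qquad P_k=\sum_lV_{kl}\tilde P_l. \tag{1}$$

For the target label $k$, let $l_*$ maximize $M_{lk}$ over $l$; typically $l_*=k$. Define
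$$\mu=M_{l_*k},\qquad \omega=\frac{1-\mu}{\mu},\qquad \xi=\sum_l\max\{-V_{kl},0\}.$$
We assume $\omega>0$ and $\alpha\in(0,1/2]$ throughout. By the choice of $l_*$,
$$\omega M_{lk}\le1-M_{lk}\quad\text{for all }l. \tag{2}$$
The rows of $V$ sum to one, so $1=\sum_lV_{kl}M_{lk}\le(1+\xi)\mu$. Hence $\omega\le\xi$.

By *uniform noise* of strength $\epsilon$ we mean that the classes are balanced and each label is redrawn uniformly with probability $\epsilon$. Writing $\epsilon'=\epsilon(1-1/K)$, we then have $\omega=\epsilon'/(1-\epsilon')$ and $\xi=\epsilon'/(1-\epsilon)$.

A *learner* $\mathcal A$ is a deterministic, permutation-invariant map from data sets to score functions $s:\mathbb R^d\to[0,1]$. A large score is evidence against label $k$. Scores for other labels can be taken constant in all our examples.

A *procedure* may be randomized. It receives $\mathcal D$ and $X_{n+1}$, calls the learner, and outputs a set $\hat C(X_{n+1})$. Each call reveals the whole fitted function. The worst-case miscoverage of the procedure is
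$$\beta_n=\sup_{P_1,\dots,P_K,\ \mathcal A}\ \mathbb P\big[k\notin\hat C(X_{n+1})\mid Y_{n+1}=k\big].$$

### 2.2 Three kinds of data reuse

Let $\hat s_{-I}$ be the score fitted after deleting the observations indexed by $I$.

**Definition 1.**

(i) A procedure is of *jackknife+ type* if its decision is a possibly randomized function of $(\tilde Y_i,A_i)_{i\le n}$, where $A_i=\mathbb I[\hat s_{-i}(X_i)\ge\hat s_{-i}(X_{n+1})]$.

(ii) It has *depth* $m\ge1$ if each call uses a data set obtained from $\mathcal D$ by at most $m$ insertions and deletions in total. There may be any finite number of calls, chosen adaptively.

(iii) It is a *$(B,h)$-fold* procedure if it calls the learner only on $\mathcal D$ and on $\mathcal D$ with one of the sets $I_1,\dots,I_B$ deleted. These sets depend only on the noisy labels and on external randomness, and they satisfy $\sum_{i\in I_b}M_{\tilde Y_ik}\le h$.

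Thus $h$ bounds the expected number of true members of class $k$ in a fold. Full conformal prediction, the jackknife+ and the jackknife-minmax [2] all have depth one.

### 2.3 Tightness

A learner is *constant* if it returns the same $s$ on every data set. Let $F_j$ be the distribution function of $s(X)\mid Y=j$. The oracle excludes $k$ exactly when $F_k(s(X_{n+1}))>1-\alpha$.

**Definition 2.** A sequence of procedures is *$\alpha$-tight* if the following holds for all continuous $F_1,\dots,F_K$. Given $Y_{n+1}=k$, the probability that its decision about $k$ differs from the oracle's tends to zero, uniformly over constant learners and feature distributions that produce these $F_j$.

The uniformity is automatic for procedures that use the features only through their scores.

Our finite-sample bounds need much less than tightness. For $u\in(0,1/2]$ and $\gamma\in(0,1)$, a *$(u,\gamma)$-reference problem* has a constant learner whose score, given $Y=j$, is distributed as $(Z+U)/2$. Here $U$ is uniform on $(0,1)$, and $Z$ is an independent Bernoulli variable with mean $u$ if $j=k$ and $\gamma$ otherwise. In such a problem,
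$$g_l:=\mathbb P[s(X)>1/2\mid\tilde Y=l]=M_{lk}u+(1-M_{lk})\gamma. \tag{3}$$
Define the *power* of a procedure as
$$\pi_n(u,\gamma)=\inf\ \mathbb P\big[k\notin\hat C(X_{n+1})\mid Y_{n+1}=k,\ s(X_{n+1})>1/2\big],$$
where the infimum is over all $(u,\gamma)$-reference problems. Every $\alpha$-tight sequence has $\pi_n(u,\gamma)\to1$ whenever $u<\alpha$.

## 3 Limits of local refitting

### 3.1 The jackknife+

The direct analogue of the correction in [3] excludes $k$ when
$$\hat p:=\sum_l\frac{V_{kl}}{n_l}\sum_{i:\tilde Y_i=l}A_i\le\alpha, \tag{4}$$
where $n_l$ counts the observations labeled $l$. (Label $k$ is retained if some $n_l=0$.) The first result applies to this rule and to every other way of using the same comparisons.

**Theorem 1.** *(a) For all $n$, $u$ and $\gamma$, every procedure of jackknife+ type satisfies*
$$\beta_n\ge\min\{1/2,\ 2(u+\omega\gamma)\}\Big(1-\sqrt{2\{1-\pi_n(u,\gamma)\}}\Big).$$
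*In particular, every $\alpha$-tight sequence of this type has $\liminf_n\beta_n\ge\min\{1/2,\,2(\alpha+\omega)\}$.*

*(b) Some $\alpha$-tight sequence of jackknife+ type has $\beta_n\le2(\alpha+\omega)$ for every $n$.*

The two bounds coincide when $\alpha+\omega\le1/4$, for every invertible contamination matrix.

### 3.2 Arbitrary refits near the observed data

A procedure with more information might detect an unstable learner and then act conservatively. The next theorem limits all such strategies.

**Theorem 2.** *Fix $n$, $u$, $\gamma$ and $\lambda\ge1$, and let $\gamma_\lambda=\gamma/\{\gamma+\lambda^2(1-\gamma)\}$. Suppose $q<1$ and $u\le q\le u+\omega(\gamma-\gamma_\lambda)$. Then every procedure of depth $m$ satisfies*
$$\beta_n\ge\pi_n(u,\gamma)\,\frac{\lambda^{1-m}q}{1+(\lambda-1)q}.$$

The learner in the proof overfits by a factor of at most $\lambda$ on the odds scale. With probability at least $\lambda^{-m}$, all its refits agree. With clean labels one would have $q=u$, and this probability would cancel the damage from overfitting. Contamination lets the learner hide an extra mass $q-u$ of high scores among the mislabeled points.

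The following upper bounds show how much of this loss is necessary.

**Theorem 3.** *Some $\alpha$-tight sequence of depth one has $\beta_n\le\alpha+\omega$ for every $n$. For each $m$, some $\alpha$-tight sequence of depth $m$ has $\beta_n\le\max\{\alpha,(\alpha+\xi)/m\}$ for every $n$.*

The second procedure makes $\binom nm$ fits and requires them to agree. It is intended only to show that the lower bound has the right form.

Let $\beta_m^*$ be the infimum of $\liminf_n\beta_n$ over all $\alpha$-tight sequences of depth $m$.

**Corollary 1.** *Suppose $r:=\alpha+\omega\le1/2$. Then*
$$r\,\frac{1-\sqrt{2r}}{1+\sqrt{2r}}\le\beta_1^*\le r,\qquad \frac1e\Big(\alpha+\frac{\omega}{2m+1}\Big)\le\beta_m^*\le\max\Big\{\alpha,\frac{\alpha+\xi}m\Big\}.$$
*Moreover, $\beta_m^*>\alpha$ if $m<1-\alpha+\omega/(2\alpha)$, while $\beta_m^*=\alpha$ if $m\ge1+\xi/\alpha$.*

In particular, no procedure of depth one is both valid and tight once $\omega>2\alpha^2$. At $90\%$ coverage, this happens at a contamination rate of about $2\%$.

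One can instead insist on validity and ask how much power remains. The benchmark is full conformal prediction within noisy class $l_*$ at the reduced level $\mu\alpha$. It uses only one entry of $M$.

**Corollary 2.** *Let $\alpha\le1/4$. The benchmark has $\beta_n\le\alpha$, and it has $\pi_n(u,\gamma)\to1$ whenever $u+\omega\gamma\le\alpha$. Conversely, if any sequence of depth one has $\limsup_n\beta_n\le\alpha$ and $\pi_n(u,\gamma)\to1$, then*
$$(u+\omega\gamma)\Big(1-\frac{\alpha}{1-\gamma}\Big)(1-\sqrt\alpha)\le\alpha.$$

The oracle has full power whenever $u\le\alpha$. For small $\alpha$ and $\gamma$ bounded away from one, a valid procedure of depth one has full power essentially only where the benchmark does.

## 4 Cross-validation

### 4.1 A coverage guarantee for noise-corrected CV+

Choose disjoint folds $I_1,\dots,I_B$ using only the noisy labels and external randomness. Suppose fold $b$ contains $n_{bl}\ge1$ observations labeled $l$, for every $l$. Define
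$$\hat p_b=\sum_l\frac{V_{kl}}{n_{bl}}\sum_{i\in I_b:\tilde Y_i=l}\mathbb I\big[\hat s_{-I_b}(X_i)\ge\hat s_{-I_b}(X_{n+1})\big],\qquad \frac1\nu=\max_{b,l}\frac{|V_{kl}|}{n_{bl}}.$$
*Noise-corrected CV+* excludes $k$ when $\bar p:=B^{-1}\sum_b\hat p_b\le\alpha$. If the folds cannot be formed, it retains $k$.

**Theorem 4.** *Let $a=\alpha+1/(2\nu)$. For every learner and distribution, conditionally on the noisy training labels and the folds,*
$$\mathbb P[\bar p\le\alpha\mid Y_{n+1}=k]\le a+\sqrt{a^2+\frac{2\xi}\nu}\le2\alpha+\frac1\nu+\min\Big\{\sqrt{\frac{2\xi}\nu},\ \frac{\xi}{\alpha\nu}\Big\}.$$
*For a constant learner with continuous score distributions, conditionally also on $X_{n+1}$, the statistic $\bar p$ has mean $1-F_k(s(X_{n+1}))$ and variance at most $(1+2\xi)/(B\nu)$. The method is therefore $\alpha$-tight if $B\nu\to\infty$ in probability.*

No correction of the nominal level is used. With ten classes, uniform noise of strength $0.1$, $\alpha=0.1$, and 50 points per label in each fold, the bound is $0.241$. With clean labels it would be $0.22$.

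### 4.2 A lower bound for fold-based procedures

**Theorem 5.** *Let $L=\log(B+1)$. For all $n$ and $u$, every $(B,h)$-fold procedure satisfies*
$$\beta_n\ge\Big(\pi_n(u,\tfrac12)-\tfrac12\Big)(u+\delta),\qquad \delta=\frac1{10}\min\Big\{1,\ \frac\omega L,\ \sqrt{\frac{\omega}{hL}}\Big\}.$$

To compare Theorems 4 and 5, take uniform noise with $\epsilon\le1/2$, and suppose $B\ge2$ and $h\omega\ge L$. Every $(B,h)$-fold procedure with $\pi_n(\alpha/2,1/2)\ge3/4$ then has
$$\beta_n\ge\frac\alpha8+\frac1{40}\sqrt{\frac{\omega}{hL}}.$$

Now run noise-corrected CV+ with $h$ points of each noisy label per fold. This is a $(B,h)$-fold procedure with $\nu\ge h/2$ and $\xi\le2\omega$, so
$$\beta_n\le2\alpha+5\sqrt{\omega/h}.$$
By Chebyshev's inequality, it meets the power requirement if $Bh\ge120/\alpha^2$ and the folds can be formed with probability at least $0.95$.

In this regime CV+ is optimal up to a factor of order $\sqrt{\log B}$. The square-root term depends on the size of one fold, although the method calibrates on all the folds.

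## 5 Discussion

Adapting to label noise requires refits that differ enough from the observed data. When $\xi$ and $\omega$ are comparable and $\alpha+\omega\le1/2$, the necessary and sufficient depth has order $1+\omega/\alpha$. The lower bounds use learners and distributions constructed for each $n$. They rule out assumption-free guarantees, and do not predict the behavior of any particular classifier.

Several questions remain open. We do not know whether depth one can be valid and tight when $0<\omega\le2\alpha^2$. We also do not know the exact critical depth, or whether the logarithm in Theorem 5 is needed. For ill-conditioned matrices $\xi$ can greatly exceed $\omega$, and then our bounds for large depths and for folds do not match. Marginal coverage is not treated here.

## A1 Mathematical proofs

The features in our constructions have finitely many discrete and real coordinates, which can be measurably encoded in one real number. We repeatedly use that $\beta_n$ is at least the miscoverage averaged over any random choice of learner and feature distribution.

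### A1.1 The jackknife+

**Proof of Theorem 1(a).** For $z\in(0,1)$, let $\psi(z)$ be the probability of excluding $k$ when the pairs $(\tilde Y_i,A_i)$ are i.i.d. with $\tilde Y_i\sim\tilde\rho$ and $\mathbb P[A_i=1\mid\tilde Y_i=l]=zg_l$. In a reference problem, this is their law given $s(X_{n+1})=1-z/2$. Hence
$$\pi_n(u,\gamma)=\int_0^1\psi(z)\,dz.$$

Let $\bar\sigma=\min\{1/2,2(u+\omega\gamma)\}$. Fix $z$ and put $\sigma=z\bar\sigma$. By (2) and (3), we have $g_l\ge M_{lk}(u+\omega\gamma)$ and $1-g_l\ge M_{lk}/2$. So $zg_l$ lies between $M_{lk}\sigma/2$ and $1-M_{lk}\sigma/2$. Choose $t_l\in[0,1]$ such that
$$zg_l=(1-t_l)\frac{M_{lk}\sigma}2+t_l\Big(1-\frac{M_{lk}\sigma}2\Big). \tag{A1}$$

Take $X=(Y,C,J,U,W)$, where the last four coordinates are independent of each other and of the labels. The variables $U,W$ are uniform on $(0,1)$, and $J$ is a fair bit. The variable $C$ equals $0$ and $1$ with probability $\sigma$ each, and equals $2$ otherwise. Let $H_i=\mathbb I[W_i\le t_{\tilde Y_i}]$.

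Given two seed bits $e_1,e_2$ and a data set $S$, the learner computes
$$v_1(S)=e_1+\sum_{i\in S}H_i,\qquad v_2(S)=e_2+\sum_{i\in S}J_i\pmod 2.$$
Its score has three tiers. The top tier is $\{Y=k,\ C=v_1(S)\}$, the bottom tier is $\{Y=k,\ C=1-v_1(S)\}$, and all other points are in the middle. Within each tier, the score is strictly increasing in $(-1)^{v_2(S)}U$.

Draw the seeds uniformly. Then $(v_1(\mathcal D),v_2(\mathcal D))$ is independent of all the data. Given $Y_{n+1}=k$, the event $C_{n+1}=v_1(\mathcal D)$ has probability $\sigma$. Condition on the two parities and on a test point in this event. The training points remain i.i.d., and $A_i$ is a function of point $i$ alone.

Call $i$ a *neighbor* if $Y_i=k$ and $C_i=C_{n+1}$. Given $\tilde Y_i=l$ and $H_i$, this has probability $M_{lk}\sigma$.

- A neighbor shares the test point's tier. Deleting it changes $v_2$ by the fair bit $J_i$, so $A_i=1$ with probability $1/2$.
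- A non-neighbor has $A_i=H_i$. Indeed, under $\hat s_{-i}$ the test point is in the top tier if $H_i=0$, and in the bottom tier if $H_i=1$.

By (A1), $\mathbb P[A_i=1\mid\tilde Y_i=l]=zg_l$. Therefore $\beta_n\ge z\bar\sigma\psi(z)$ for every $z$.

Let $x=\beta_n/\bar\sigma$. If $x\ge1$ there is nothing to prove. Otherwise,
$$1-\pi_n(u,\gamma)\ge\int_x^1(1-x/z)\,dz\ge\int_x^1(z-x)\,dz=\frac{(1-x)^2}2.$$
This is the finite-sample bound. For a tight sequence, let $n\to\infty$, and then let $u\uparrow\alpha$ and $\gamma\uparrow1$. ∎

**Proof of Theorem 1(b).** Exclude $k$ when both (4) and
$$1+\sum_{i:\tilde Y_i=l_*}A_i\le a(n_{l_*}+1) \tag{A2}$$
hold, where $a=\mu(\alpha+\omega)$.

Suppose first that $X_{n+1}\sim\tilde P_{l_*}$, and give the test point the label $l_*$. Conditionally on the noisy labels and on the points with other labels, the $N=n_{l_*}+1$ points labeled $l_*$ are exchangeable. Compare each pair of them using the learner fitted without that pair. Call a point *strange* if (A2) holds when it plays the role of the test point.

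Each pair of strange points contributes at least one to their two sums in (A2). If there are $t\ge1$ strange points, then $t(t-1)/2\le t(aN-1)$, so $t\le2aN$. By exchangeability, (A2) has probability at most $2a$. Since $\tilde P_{l_*}\ge\mu P_k$, its probability when $X_{n+1}\sim P_k$ is at most $2a/\mu=2(\alpha+\omega)$.

For tightness, take a constant learner and condition on the test point. Put $v=1-F_k(s(X_{n+1}))$, which is uniform given $Y_{n+1}=k$. By (1) and the law of large numbers, $\hat p\to v$. The average of the $A_i$ over label $l_*$ converges to a limit at most $\mu v+1-\mu=\mu(v+\omega)$. This is below $a$ when $v<\alpha$. The decision therefore converges to the oracle's for every $v\ne\alpha$. All these probabilities depend only on $F_1,\dots,F_K$, which gives the uniformity. ∎

### A1.2 Arbitrary refits near the observed data

**Proof of Theorem 2.** We apply Lemma A1 below. For every $l$ and every $j\ne k$, set
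$$\operatorname{logit}p_k=\operatorname{logit}q+\log\lambda,\qquad \operatorname{logit}p_j=\operatorname{logit}\gamma-\log\lambda,$$
$$q_{lk}=q,\qquad q_{lj}=\gamma-(q-u)\frac{M_{lk}}{1-M_{lk}}.$$
Then $\sum_jM_{lj}q_{lj}=g_l$. By (2), $q_{lj}\in[\gamma_\lambda,\gamma]$ for $j\neq k$. Since $\operatorname{logit}\gamma_\lambda=\operatorname{logit}\gamma-2\log\lambda$, all the $\theta_{lj}$ of the lemma satisfy $|\theta_{lj}|\le\log\lambda$. Part (i) of the lemma gives the result, because $p_k=\lambda q/\{1+(\lambda-1)q\}$. ∎

**Lemma A1.** *Suppose $p_j,q_{lj}\in(0,1)$ satisfy $\sum_jM_{lj}q_{lj}=g_l$ for every $l$. Let $\theta_{lj}=\operatorname{logit}q_{lj}-\operatorname{logit}p_j$.*

*(i) Every procedure of depth $m$ has $\beta_n\ge p_k\,\pi_n(u,\gamma)\exp(-m\max_{l,j}|\theta_{lj}|)$.*

*(ii) Every $(B,h)$-fold procedure has $\beta_n\ge p_k\{\pi_n(u,\gamma)-1+1/\Lambda_*\}$, where*
$$\Lambda_*=\mathbb E\max_{0\le b\le B}e^{\Delta_b},\qquad \Delta_b=\sum_{i\in I_b}\theta_{\tilde Y_iY_i}(Z_i-Z_i'),\qquad I_0=\emptyset.$$
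*Given all labels and folds, the variables $Z_i,Z_i'$ are independent Bernoulli with mean $q_{\tilde Y_iY_i}$.*

**Proof.** We condition on $Y_{n+1}=k$ throughout. The sample size $n$ is fixed, and $o(1)$ refers to an auxiliary integer $N\to\infty$.

*Step 1: the distribution and the learner.* Give the cells $c\in[N]$ independent colors $y(c)\sim\rho$. Given $Y=j$, let $X=(c,U)$, where $c$ is uniform among the cells of color $j$ and $U$ is an independent uniform variable. If some color is missing, which has probability $o(1)$, use any distribution.

For $f\in\{0,1\}^N$, define the score $s_f(c,U)=(f_c+U)/2$. For a data set $S$, define the weight
$$W_S(f)=\prod_{c=1}^Np_{y(c)}^{f_c}(1-p_{y(c)})^{1-f_c}\cdot\exp\Big\{\sum_{((c,U),l)\in S}\theta_{l,y(c)}f_c\Big\}.$$
Points outside $[N]\times(0,1)$ receive score zero and are omitted from the sum.

Draw independent standard exponential variables $E_f$ once and for all. On input $S$, the learner returns $s_f$ for the $f$ that minimizes $E_f/W_S(f)$, with ties broken in a fixed order. For each realization of the colors and the $E_f$, this is a deterministic, symmetric, penalized empirical risk minimizer.

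*Step 2: the probability that all refits agree.* Condition on the colors, the data and the procedure's internal randomness. Let $\mathcal Q$ be the family of all data sets on which the procedure is permitted to call the learner, including $\mathcal D$. Define
$$\Pi(f)=\frac{W_{\mathcal D}(f)}{\sum_{f'}W_{\mathcal D}(f')},\qquad \Lambda(f,f')=\max_{S\in\mathcal Q}\frac{W_S(f')/W_{\mathcal D}(f')}{W_S(f)/W_{\mathcal D}(f)}\ge1.$$
The maximum is over finitely many distinct values. Let $\bar\Lambda(f)=\sum_{f'}\Pi(f')\Lambda(f,f')$.

The learner returns $s_f$ on every $S\in\mathcal Q$ if
$$E_{f'}>E_f\,\Lambda(f,f')\,\Pi(f')/\Pi(f)\quad\text{for all }f'\ne f.$$
Integrating over $E_f$, and using $\Lambda(f,f)=1$, shows that this event has probability $\Pi(f)/\bar\Lambda(f)$. These events are disjoint for different $f$.

Let $\chi$ indicate that the procedure excludes $k$ when every call is answered by $s_f$. It is a function of $(\mathcal D,X_{n+1},f)$ and the internal randomness. Drawing $f$ from $\Pi$, we obtain
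$$\beta_n\ge\mathbb E\big[\chi/\bar\Lambda(f)\big]. \tag{A3}$$

*Step 3: comparison with reference problems.* We use the following fact twice. Fix symbols $t_1,\dots,t_{n+1}$ from a finite alphabet, and a law $\kappa$ with full support on that alphabet. Consider two sampling schemes.

- Fill the $N$ cells independently from $\kappa$. Then choose each $c_i$ independently and uniformly among the cells with symbol $t_i$.
- Choose distinct cells $c_i$ uniformly, write $t_i$ in cell $c_i$, and fill the other cells independently from $\kappa$.

Let $N_t$ count the cells with symbol $t$. On the support of the second scheme, the likelihood ratio of the first to the second is
$$\frac{N(N-1)\cdots(N-n)}{N^{n+1}}\prod_{i=1}^{n+1}\frac{N\kappa(t_i)}{N_{t_i}}.$$
This tends to one in probability under the second scheme. Hence the total variation distance between the schemes is $o(1)$.

First apply the fact to the colors, with $t_i=Y_i$. Under $\Pi$ the coordinates of $f$ are independent. When the sampled cells are distinct, $f_{c_i}$ has mean $q_{\tilde Y_iY_i}$ for $i\le n$, and every other $f_c$ has mean $p_{y(c)}$. So the event $\mathcal T=\{f_{c_{n+1}}=1\}$ has probability $p_k+o(1)$.

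Given $\mathcal T$, the law of $(\mathcal D,X_{n+1},f)$ is within $o(1)$ in total variation of a law with the following independent components:

- distinct uniformly chosen cells $c_1,\dots,c_{n+1}$, with $f_{c_{n+1}}=1$;
- independent uniform variables $U_1,\dots,U_{n+1}$;
- i.i.d. pairs $(\tilde Y_i,f_{c_i})$, $i\le n$, with $\tilde Y_i\sim\tilde\rho$ and $\mathbb P[f_{c_i}=1\mid\tilde Y_i=l]=\sum_jM_{lj}q_{lj}=g_l$;
- i.i.d. Bernoulli values in the remaining cells, with mean $p_0=\sum_j\rho_jp_j$.

Now consider a second experiment. Draw $f$ with i.i.d. Bernoulli$(p_0)$ coordinates, and use the constant learner $s_f$. Given $Y=j$, draw a bit with mean $u$ if $j=k$ and $\gamma$ otherwise. Let $X=(c,U)$, with $c$ uniform among the cells where $f$ equals that bit. Every nonconstant $f$ gives a $(u,\gamma)$-reference problem.

Apply the fact to these bits. Given $\mathcal T$, the second experiment is within $o(1)$ of the same law as the first. By the definition of power, the first experiment therefore satisfies
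$$\mathbb E[\chi\mid\mathcal T]\ge\pi_n(u,\gamma)-o(1). \tag{A4}$$

*Step 4: conclusion.* One insertion or deletion changes $\log W_S(f')-\log W_S(f)$ by at most $\max|\theta_{lj}|$. At depth $m$, therefore, $\bar\Lambda\le\exp(m\max|\theta_{lj}|)$. Restrict (A3) to $\mathcal T$, use (A4), and let $N\to\infty$. This proves (i).

For a fold-based procedure,
$$\Lambda(f,f')=\max_{0\le b\le B}\exp\Big\{\sum_{i\in I_b}\theta_{\tilde Y_iY_i}(f_{c_i}-f'_{c_i})\Big\}.$$
This is bounded uniformly in $N$. When the cells are distinct, it does not involve $f_{c_{n+1}}$. Thus $\mathbb E[\bar\Lambda\mid\mathcal T]=\Lambda_*+o(1)$.

Since $\bar\Lambda\ge1$, we have $\chi/\bar\Lambda\ge\chi-1+1/\bar\Lambda$. Part (ii) now follows from (A3), (A4) and Jensen's inequality. ∎

**Proof of Theorem 3.** For depth one, use the rule in the proof of Theorem 1(b), but compute every $A_i$ from the single fit on $\mathcal D\cup\{(X_{n+1},l_*)\}$. If $X_{n+1}\sim\tilde P_{l_*}$, the scores within label $l_*$ are exchangeable, so (A2) has probability at most $a$. Hence $\beta_n\le a/\mu=\alpha+\omega$. The tightness argument is unchanged.

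For depth $m$, retain $k$ if $n\le m$. Otherwise, let $w_l=V_{kl}/\tilde\rho_l$ and $\bar w=\max_l|w_l|$. For a region $R$ of the feature space, define
$$\ell_R(x,l)=\max\{w_l,0\}\,\mathbb I[x\in R]+\max\{-w_l,0\}\,\mathbb I[x\notin R]\in[0,\bar w].$$
By (1), $\mathbb E\,\ell_R(X,\tilde Y)=P_k(R)+\xi$.

Let $T=\lceil n^{1/4}\rceil$, and draw one uniform variable $U$. For a data set $S$ of size $n-m$, let $R(S)$ be the first of the regions $\{x:\mathcal A(S)(x)>j/T\}$, $j=0,\dots,T$, that satisfies
$$\sum_{z\in S}\ell_R(z)\le n(\alpha+\xi)-2m\bar w-U\sqrt n. \tag{A5}$$
Let $\mathcal E$ be the event that $R(S)$ exists and equals the same region $R$ for all $S\subset\mathcal D$ of size $n-m$. The procedure excludes $k$ exactly when $\mathcal E$ holds and $X_{n+1}\in R$.

*Coverage.* Extend the training sample to $n+m$ i.i.d. points $z_1,\dots,z_{n+m}$. For an ordered $m$-tuple $I$ of distinct indices, let $\mathcal E_I$ and $R_I$ be computed from the other $n$ points, using the same $U$.

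Any two such samples share at least $n-m$ points. Therefore all tuples for which $\mathcal E_I$ holds give the same region. By (A5), the total loss of that region on all $n+m$ points is at most $n(\alpha+\xi)$. The losses are nonnegative, so
$$\sum_I\mathbb I[\mathcal E_I]\prod_{i\in I}\ell_{R_I}(z_i)\le\{n(\alpha+\xi)\}^m.$$
There are at least $n^m$ tuples, and the points in $I$ are independent of $(\mathcal E_I,R_I)$. Taking expectations gives
$$\mathbb E\big[\mathbb I[\mathcal E]\,\{P_k(R)+\xi\}^m\big]\le(\alpha+\xi)^m.$$

Apply $x^m\ge1+m(x-1)$ with $x=\{P_k(R)+\xi\}/(\alpha+\xi)$. The miscoverage then satisfies
$$\mathbb E\big[\mathbb I[\mathcal E]P_k(R)\big]\le\alpha\,\mathbb P[\mathcal E]+\frac{\alpha+\xi}m\,\mathbb P[\mathcal E^c]\le\max\Big\{\alpha,\frac{\alpha+\xi}m\Big\}.$$

*Tightness.* For a constant learner and a fixed $j$, the left side of (A5) varies by at most $m\bar w$ over the subsets $S$. Because of $U$, all subsets accept the same indices $j$, except with probability at most $(T+1)m\bar w/\sqrt n\to0$.

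By the Glivenko–Cantelli theorem, $n^{-1}\sum_{z\in S}\ell_{\{s>t\}}(z)\to1-F_k(t)+\xi$, uniformly in $t$ and $S$. So $j=T$ is accepted with probability tending to one. By uniform continuity of $F_k$, the first accepted index satisfies $F_k(j/T)\to1-\alpha$ in probability. All these probabilities depend only on the score distributions. ∎

**Proof of Corollary 1.** The upper bounds follow from Theorem 3. In Theorem 2, take $\gamma=\lambda/(1+\lambda)$, so that $\gamma_\lambda=1/(1+\lambda)$, and take the largest admissible $q$. Letting $n\to\infty$ and then $u\uparrow\alpha$ gives
$$\beta_m^*\ge\phi(\lambda):=\frac{\lambda^{1-m}q_\lambda}{1+(\lambda-1)q_\lambda},\qquad q_\lambda=\alpha+\omega\,\frac{\lambda-1}{\lambda+1}.$$

For $m=1$, choose $\lambda=\sqrt{2/r}-1\ge1$. Then $q_\lambda\ge r(1-\sqrt{2r})$ and $(\lambda-1)q_\lambda\le\sqrt{2r}$.

For general $m$, choose $\lambda=1+1/m$. Then $\phi(\lambda)\ge\lambda^{-m}q_\lambda\ge e^{-1}\{\alpha+\omega/(2m+1)\}$.

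Finally, $\phi(1)=\alpha$ and $\phi'(1)=\omega/2-\alpha^2-(m-1)\alpha$. Thus $\beta_m^*\ge\alpha$ always, and the inequality is strict when this derivative is positive. ∎

**Proof of Corollary 2.** The benchmark is rule (A2) with the full conformal comparisons and $a=\mu\alpha$. As in Theorem 3, it has $\beta_n\le\alpha$. In a reference problem with test score $1-z/2$, where $z\in(0,1)$, its average comparison converges to $zg_{l_*}=z\mu(u+\omega\gamma)$. This is below $a$ when $u+\omega\gamma\le\alpha$, so the power tends to one.

For the converse, apply Theorem 2 with $m=1$ and $\lambda=\alpha^{-1/2}$. Every admissible $q$ satisfies $q\le\alpha(1+\lambda q)$, so
$$q\le\frac{\alpha}{1-\sqrt\alpha}\le\frac12.$$
The admissible values form an interval starting at $u$, so the restriction $q<1$ is inactive. Thus the bound holds at $q=u+\omega(\gamma-\gamma_\lambda)$. The result follows from $\gamma_\lambda\le\gamma\alpha/(1-\gamma)$. ∎

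### A1.3 Cross-validation

**Proof of Theorem 4.** Condition on the noisy training labels and the folds. Fix $b$, and condition also on $X_{n+1}$ and the observations outside $I_b$. The indicators in $\hat p_b$ are now independent Bernoulli variables, with a common mean $\eta_l$ within label $l$. By (1),
$$v_b:=\sum_lV_{kl}\eta_l=P_k\{x:\hat s_{-I_b}(x)\ge\hat s_{-I_b}(X_{n+1})\}.$$

A variable in $[0,1]$ is dominated in convex order by the Bernoulli variable with the same mean, and hence by the Poisson variable with that mean. Convex order is preserved by negation and by independent sums. Since $\nu|V_{kl}|/n_{bl}\le1$, the variable $\nu\hat p_b$ is dominated by a difference of independent Poisson variables. Their means are $\nu(v_b+\xi')$ and $\nu\xi'$, where $\xi'=\sum_l\max\{-V_{kl},0\}\eta_l\le\xi$. Adding an independent mean-zero difference of Poisson variables lets us replace $\xi'$ by $\xi$.

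Write $N_x$ for a Poisson variable with mean $x$, and let $N'$ be an independent Poisson variable with mean $\nu\xi$. For $t>\alpha$ and $v\ge-\xi$, define the nonincreasing function
$$H(v)=\mathbb E\Big(t-\frac{N_{\nu(v+\xi)}-N'}{\nu}\Big)_+.$$
When $X_{n+1}\sim P_k$, the variable $v_b$ is stochastically at least as large as a uniform variable. Hence
$$\mathbb E(t-\hat p_b)_+\le\mathbb EH(v_b)\le\int_0^\infty H(v)\,dv.$$

For each integer $j\ge0$, we have $\int_{-\xi}^\infty\mathbb P[N_{\nu(v+\xi)}=j]\,dv=1/\nu$. Also, for $x\ge0$, convexity gives
$$\sum_{j\ge0}(x-j)_+\le\int_{-1/2}^\infty(x-y)_+\,dy=\tfrac12\big(x+\tfrac12\big)^2.$$
Therefore
$$\int_{-\xi}^\infty H(v)\,dv=\frac1{\nu^2}\,\mathbb E\sum_{j\ge0}(\nu t+N'-j)_+\le\frac12\Big[\Big(t+\xi+\frac1{2\nu}\Big)^2+\frac\xi\nu\Big].$$

Jensen's inequality gives $H(v)\ge t-v$, so $\int_{-\xi}^0H\ge t\xi+\xi^2/2$. Subtracting,
$$\mathbb E(t-\hat p_b)_+\le\frac12\Big[\Big(t+\frac1{2\nu}\Big)^2+\frac{2\xi}\nu\Big].$$
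By convexity the same bound holds for $\bar p$. Markov's inequality then gives
$$\mathbb P[\bar p\le\alpha\mid Y_{n+1}=k]\le\frac{(t-\alpha+a)^2+2\xi/\nu}{2(t-\alpha)}.$$
Taking $t-\alpha=\sqrt{a^2+2\xi/\nu}$ proves the first inequality. The second follows from $\sqrt{a^2+x}\le a+\min\{\sqrt x,\,x/(2a)\}$.

For a constant learner, the $\hat p_b$ are independent given $X_{n+1}$. Each has mean $1-F_k(s(X_{n+1}))$ and variance at most $\sum_lV_{kl}^2/n_{bl}\le(1+2\xi)/\nu$. Chebyshev's inequality gives tightness. ∎

**Proof of Theorem 5.** Apply Lemma A1(ii) with $\gamma=1/2$ and, for every $l$ and $j\ne k$,
$$p_k=q_{lk}=u+\delta,\qquad p_j=\tfrac12,\qquad q_{lj}=\tfrac12-x_l,\qquad x_l=\frac{\delta M_{lk}}{1-M_{lk}}.$$
These choices satisfy $\sum_jM_{lj}q_{lj}=g_l$. By (2), $x_l\le\delta/\omega\le1/(10L)<1/4$. Thus $\theta_{lk}=0$, and for $j\ne k$,
$$|\theta_{lj}|=\log\frac{1+2x_l}{1-2x_l}\le5x_l.$$

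Let $t=2L\ge1$, so that $t|\theta_{lj}|\le1$. Given the noisy labels and the folds, the summands of $\Delta_b$ are independent. The moment generating function at $t$ of a summand with label $l$ is at most
$$1+\frac{1-M_{lk}}2\{\cosh(5tx_l)-1\}\le1+\frac{25}3t^2(1-M_{lk})x_l^2\le\exp\Big(\frac{25t^2\delta^2M_{lk}}{3\omega}\Big).$$
Hence $\mathbb Ee^{t\Delta_b}\le\exp\{25t^2\delta^2h/(3\omega)\}$. By Jensen's inequality,
$$\Lambda_*\le\Big(\sum_{b=0}^B\mathbb Ee^{t\Delta_b}\Big)^{1/t}\le\exp\Big(\frac12+\frac{50L\delta^2h}{3\omega}\Big)\le e^{2/3}<2.$$
The lemma now gives $\beta_n\ge(u+\delta)\{\pi_n(u,1/2)-1/2\}$. ∎
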